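# Short Proofs for Private Policy Selection with Nuisance-Fitted Doubly Robust Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper proves two theorems about selecting a policy with the exponential mechanism when the doubly robust (DR) scores are fitted on protected data. One shows that accurate nuisance estimates are compatible with sensitivity linear in the scoring-sample size. The other obtains pure differential privacy and a regret bound from replace-one stability. This note gives simpler, self-contained proofs of both at full strength. The regret bound follows from one exponential moment, taken after raising a selection probability to a fractional power. It needs no concentration theorem, no uniform estimate of policy values, and no utility theorem for the exponential mechanism. The separation follows from a single example in which one replacement exchanges the utilities of two policies.

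## 1 Introduction

A data custodian can compare treatment policies by fitting outcome and propensity models on one block of records and summing DR scores over a second block. The exponential mechanism can then release a good policy. Its calibration must account for the first block too, since one training record can move every score.

The paper *Global Sensitivity in Private Policy Selection with Nuisance-Fitted Doubly Robust Scores*, cited here as [GS], analyzes this procedure. Its Theorem 1 separates statistical accuracy from global sensitivity, using two constructions. Its Theorem 2 gives privacy and regret guarantees for stable learners. The regret proof first estimates all policy values uniformly by Hoeffding's inequality. It then proves that the mechanism nearly maximizes the empirical utility, and finally combines the two events.

Regret, however, concerns only the policy that is released. This suggests a question:

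> *Can one bound the probability of releasing a poor policy directly, without first showing that the empirical utilities are accurate?*

One can. Besides independence, the calculation uses two inequalities:

$$
p\le p^{\theta}\quad(0<p,\theta\le1),\qquad\qquad e^u\le1+u+u^2\quad(|u|\le1). \tag{1}
$$

The second holds because $\sum_{k\ge2}1/k!<1$.

The theorems belong to [GS]. This note contributes two proofs:

- **A one-moment proof of the regret bound.** A single expectation handles the scoring sample and the mechanism's randomness together, for every privacy budget.
- **A one-example proof of the separation.** The same learner and the same adjacent pair give both the linear sensitivity and the privacy violation. The normalizing constant cancels by symmetry.

No result of [GS] is assumed.

## 2 Related Work

**DR scores and stability.** The product form of the DR bias is classical (Robins et al., 1994; Dudík et al., 2011; Chernozhukov et al., 2018), as is replace-one stability (Bousquet & Elisseeff, 2002). The sensitivity decomposition is from [GS]. So is the idea of changing predictions on a rare region that contains the whole scoring block. The example below is a symmetric version of that idea.

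**Private selection.** The exponential mechanism and its privacy proof are due to McSherry & Talwar (2007). Kasiviswanathan et al. (2008) combine it with uniform convergence to learn finite classes, and [GS] follows the same pattern. The closest argument to the present one appears in the online-learning analysis of Cesari & Colomboni (2026). For actions with small gaps, they compare each softmax weight with that of the best action, split on whether the empirical gap exceeds half its mean, and apply Hoeffding's inequality. The proof here keeps the pairwise comparison and needs neither the split nor Hoeffding's inequality.

**Gibbs posteriors and fractional powers.** Syring & Martin (2022) control Gibbs posteriors through the exponential moment of the excess loss at the posterior's own learning rate, which must be sufficiently small. Høgsgaard et al. (2026) give gap-dependent exponential bounds for exponential weights at constant temperature. Bounding a probability by a fractional power of itself is an old device, used by Gallager (1965) in coding theory and, with square roots, by Walker (2004) for posterior consistency. Here it frees the exponent in the usual Bernstein–Chernoff calculation from the learning rate fixed by privacy. No novelty is claimed for these tools.

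## 3 Problem Setup

**Policy value and private policy selection.** The setting is that of [GS]. A dataset $D=(D^{\mathrm{tr}},D^{\mathrm{sc}})$ has $m\ge1$ training records and $n\ge1$ scoring records. The split is fixed and public, and $N=m+n$. Each record is $Z=(X,A,Y)$, with $A\in\{1,\dots,K\}$ and $Y\in[\underline y,\overline y]$. In statistical statements the records are i.i.d. from $P$, and $Pf=\mathbb E f(Z)$. Put

$$
\mu_{0,a}(x)=\mathbb E[Y\mid A=a,X=x],\qquad e_{0,a}(x)=\mathbb P(A=a\mid X=x).
$$

Consistency, unconfoundedness and overlap are assumed. A deterministic policy $\pi$ therefore has value

$$
V_P(\pi)=\mathbb E\,Y(\pi(X))=\mathbb E\,\mu_{0,\pi(X)}(X).
$$

The library $\Pi_n$ is a public, data-independent set of $M_n$ policies within a target class $\Pi$. Let $\pi_P^\star$ and $\pi_n^\star$ maximize $V_P$ over $\Pi$ and $\Pi_n$ respectively, and let $\mathcal A_n=V_P(\pi_P^\star)-V_P(\pi_n^\star)$.

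**The doubly robust score.** A nuisance pair $\eta=(\mu,e)$ defines the score

$$
\psi_\pi(Z;\eta)=\mu_{\pi(X)}(X)+\frac{\mathbf 1\{A=\pi(X)\}}{e_{\pi(X)}(X)}\{Y-\mu_{\pi(X)}(X)\}.
$$

A deterministic learner sends each training sample $S$ to a pair $\widehat\eta_S=(\widehat\mu_S,\widehat e_S)$. The subscript is dropped when $S=D^{\mathrm{tr}}$.

**Assumption 1.** *All true and fitted outcome regressions take values in $[\underline\mu,\overline\mu]$. All true and fitted propensities are probability vectors with entries at least $\zeta>0$.*

Define

$$
R_{Y,\mu}=\max\{|\overline y-\underline\mu|,|\underline y-\overline\mu|\},\qquad B_\psi=\max\{|\underline\mu|,|\overline\mu|\}+\zeta^{-1}R_{Y,\mu}.
$$

Residuals are then bounded in absolute value by $R_{Y,\mu}$, and scores by $B_\psi$. Take $B_\psi>0$, since otherwise all scores and values vanish. Appendix C.2 verifies the standard bias bound

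$$
|P\psi_\pi(\eta)-V_P(\pi)|\le\zeta^{-1}\sum_{a=1}^K\|\mu_a-\mu_{0,a}\|_{L_2(P_X)}\|e_a-e_{0,a}\|_{L_2(P_X)}. \tag{2}
$$

**Differential privacy and the learned utility.** Write $D\sim D'$ when the datasets differ by one replacement in either block. A mechanism is $\varepsilon$-DP if such a replacement multiplies the probability of any output event by at most $e^\varepsilon$. The exponential mechanism with calibration $\Delta>0$ releases $\widehat\pi=\pi$ with probability

$$
p_D(\pi)=\frac{e^{\lambda U(D,\pi)}}{\sum_{\pi'\in\Pi_n}e^{\lambda U(D,\pi')}},\qquad U(D,\pi)=\sum_{i\in D^{\mathrm{sc}}}\psi_\pi(Z_i;\widehat\eta),\qquad\lambda=\frac{\varepsilon}{2\Delta}. \tag{3}
$$

The utility $U$ is called $U_{\mathrm{ls}}$ in [GS].

## 4 Sensitivity and Selection for Learned DR Utilities

### 4.1 Sensitivity Decomposition

Call the learner *stable* with public constants $\beta_{\mu,m},\beta_{e,m}$ if, for all adjacent training samples $S\sim S'$ and all $a,x$,

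$$
|\widehat\mu_{S,a}(x)-\widehat\mu_{S',a}(x)|\le\beta_{\mu,m},\qquad|\widehat e_{S,a}(x)-\widehat e_{S',a}(x)|\le\beta_{e,m}. \tag{4}
$$

The calibration proposed in [GS] is

$$
\Delta_{\mathrm{cert}}=\max\{2B_\psi,n\rho_m^\star\},\qquad\rho_m^\star=(1+\zeta^{-1})\beta_{\mu,m}+\zeta^{-2}R_{Y,\mu}\beta_{e,m}.
$$

**Lemma 1.** *Assumption 1 and (4) imply $|U(D,\pi)-U(D',\pi)|\le\Delta_{\mathrm{cert}}$ for all $D\sim D'$ and all $\pi$.*

Appendix A gives the proof.

### 4.2 Separation between Accuracy and Sensitivity

The first theorem shows that accuracy cannot substitute for (4).

**Theorem 1** ([GS], Theorem 1). *There are a distribution $P$ and policies $\pi_1,\pi_2$, none depending on $N$, and deterministic learners indexed by $N$, such that the following hold for every split $N=m+n$.*

*(i) For every training sample $S$, the fitted propensity is exact and*
$$\max_a\|\widehat\mu_{S,a}-\mu_{0,a}\|_{L_2(P_X)}\le N^{-2}.$$
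*For $j=1,2$, the realized scores lie in $[-1/2,1/2]$ and $P\psi_{\pi_j}(\widehat\eta_S)=V_P(\pi_j)$.*

*(ii) Some adjacent datasets with a common scoring block satisfy $|U(D,\pi_1)-U(D',\pi_1)|=n$. In particular, $U$ has global sensitivity at least $n$.*

*(iii) For all $\varepsilon,\Delta_0>0$ with $n>2\Delta_0$, the mechanism (3) on $\{\pi_1,\pi_2\}$ with calibration $\Delta_0$ is not $\varepsilon$-DP.*

The proof, in Appendix B, changes the utility vector from $(n/2,-n/2)$ to $(-n/2,n/2)$ by one replacement.

### 4.3 Private Selection under Stability

**Theorem 2** (Privacy and statistical utility; [GS], Theorem 2). *In the setting of Section 3, assume (4) and run (3) with $\Delta=\Delta_{\mathrm{cert}}$.*

*(i) **Privacy.** The release is $\varepsilon$-DP with respect to both blocks.*

*(ii) **Statistical utility.** Assume that the bounds*

$$
\max_a\|\widehat\mu_a-\mu_{0,a}\|_{L_2(P_X)}\le r_{\mu,m},\qquad\max_a\|\widehat e_a-e_{0,a}\|_{L_2(P_X)}\le r_{e,m} \tag{5}
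$$

*hold with probability at least $1-\alpha_\eta$. For any $\alpha,\beta\in(0,1)$, with probability at least $1-\alpha_\eta-\alpha-\beta$,*

$$
\begin{aligned}
V_P(\pi_P^\star)-V_P(\widehat\pi)\le{}&\mathcal A_n+4B_\psi\sqrt{\frac{\log(2M_n/\alpha)}n}+2K\zeta^{-1}r_{\mu,m}r_{e,m}\\
&+\frac{4\Delta_{\mathrm{cert}}}{n\varepsilon}\{\log M_n+\log(1/\beta)\}.
\end{aligned} \tag{6}
$$

Appendix C contains the proof. The statement in [GS] has unspecified universal constants $(C,C',C'')$, which here equal $(4,2,4)$.

**Role of the fractional power.** Let $W$ be the score of a poor policy minus the score of $\pi_n^\star$. The poor policy is released with probability at most $\exp\{\lambda\sum_iW(Z_i)\}$. Averaging this bound directly can be useless. For example, if $W=\pm1$ has mean $-r$, then $Pe^{\lambda W}>1$ whenever $r<\tanh(\lambda/2)$. The first inequality in (1) lets the analysis replace $\lambda$ by any $t\in(0,\lambda]$ while the mechanism stays the same. The constraint $t\le\lambda$ produces the privacy term in (6). The constraint that the linear term of $Pe^{tW}$ dominate the quadratic term produces the sampling term.

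## 5 Conclusion

The regret theorem of [GS] reduces to bounding the probability of releasing one poor policy. One exponential moment does this, replacing Lemmas 4 and 5 of [GS], their use of Hoeffding's inequality, and the argument that joins them. The separation theorem needs only one symmetric example. The sensitivity, privacy and bias calculations were already elementary, and the appendices repeat them in compact form for completeness.

## References

- [GS] *Global Sensitivity in Private Policy Selection with Nuisance-Fitted Doubly Robust Scores.* Manuscript.
- O. Bousquet and A. Elisseeff (2002). Stability and generalization. *Journal of Machine Learning Research* 2.
- T. Cesari and R. Colomboni (2026). Optimal gap-dependent regret for private stochastic decision-theoretic online learning. arXiv:2605.29148.
- V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21.
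- M. Dudík, J. Langford and L. Li (2011). Doubly robust policy evaluation and learning. *ICML*.
- R. G. Gallager (1965). A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory* 11.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
- M. M. Høgsgaard, P. Rebeschini and T. Wegel (2026). Reconciling universal and uniform learning with $Q$-aggregation. arXiv:2609.05041.
- S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith (2008). What can we learn privately? *FOCS*; arXiv:0803.0924.
- F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- J. M. Robins, A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89.
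- N. Syring and R. Martin (2022). Gibbs posterior concentration rates under sub-exponential type losses. arXiv:2012.04505.
- S. Walker (2004). New approaches to Bayesian consistency. *Annals of Statistics* 32.

## Appendix

## A Proof of Lemma 1

Replacing a scoring record alters one summand, by at most $2B_\psi$.

For a training replacement, write a given summand as $\mu+w(Y-\mu)$, where $\mu=\widehat\mu_{\pi(X)}(X)$ and $w=\mathbf 1\{A=\pi(X)\}/\widehat e_{\pi(X)}(X)$. Let primes denote values after the replacement. The old summand minus the new one is

$$
(1-w)(\mu-\mu')+(w-w')(Y-\mu').
$$

Propensities are at least $\zeta$, so $|1-w|\le1+\zeta^{-1}$ and $|w-w'|\le\zeta^{-2}\beta_{e,m}$. Each of the $n$ summands therefore moves by at most $\rho_m^\star$. ∎

## B Proof of Theorem 1

Let $X$ be uniform on $[0,1]$, let $A$ be uniform on $\{1,2\}$ and independent of $X$, and let all outcomes be $0$. Every policy then has value $0$. Take $\pi_j\equiv j$ and, for both actions $a$,

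$$
\widehat e_{S,a}\equiv\tfrac12,\qquad\widehat\mu_{S,a}(x)=c_S\,\mathbf 1\{x\le N^{-4}\},\qquad c_S=\tfrac12(-1)^{A_1+\dots+A_m},
$$

where $A_1,\dots,A_m$ are the actions in $S$. The propensity is exact, and the outcome error in $L_2(P_X)$ is $N^{-2}/2$. The score is

$$
\psi_{\pi_j}(Z;\widehat\eta_S)=c_S\,\mathbf 1\{X\le N^{-4}\}\,(1-2\cdot\mathbf 1\{A=j\}).
$$

Its last factor is a fair sign independent of $X$. Thus it has mean $0$ and absolute value at most $1/2$, proving (i).

Let every record of $D$ be $(0,2,0)$. Obtain $D'$ by changing one training action to $1$, which changes $c_S$ from $1/2$ to $-1/2$. The utilities of $(\pi_1,\pi_2)$ are $(n/2,-n/2)$ under $D$ and $(-n/2,n/2)$ under $D'$, proving (ii).

The exchange leaves the denominator in (3) unchanged. Hence

$$
p_D(\pi_1)/p_{D'}(\pi_1)=\exp\{\varepsilon n/(2\Delta_0)\},
$$

which exceeds $e^\varepsilon$ when $n>2\Delta_0$. This proves (iii). ∎

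## C Proof of Theorem 2

### C.1 Privacy

By Lemma 1, a replacement changes every weight $e^{\lambda U(D,\pi)}$ by a factor in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. The same then holds for the sum of the weights, so $p_D(\pi)\le e^\varepsilon p_{D'}(\pi)$. Summing over an output event proves (i). ∎

### C.2 Product Remainder

Put $a=\pi(X)$ and evaluate all functions at $X$. Then

$$
\mathbb E[\psi_\pi(Z;\eta)\mid X]=\mu_a+\frac{e_{0,a}}{e_a}(\mu_{0,a}-\mu_a)=\mu_{0,a}+\frac{(e_a-e_{0,a})(\mu_a-\mu_{0,a})}{e_a}.
$$

In the last expression, the first term has mean $V_P(\pi)$. The second is at most $\zeta^{-1}\sum_{k=1}^K|e_k-e_{0,k}|\,|\mu_k-\mu_{0,k}|$ in absolute value. Taking expectations and applying Cauchy–Schwarz gives (2). ∎

### C.3 Regret Bound

Assume $\alpha+\beta<1$, as the claim is otherwise vacuous. Set

$$
L=\log\frac{M_n}{\alpha+\beta},\qquad r=\max\left\{4B_\psi\sqrt{\frac Ln},\ \frac{2L}{n\lambda}\right\},\qquad t=\frac{2L}{nr}.
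$$

The two entries of the maximum give, respectively, $4B_\psi^2t\le r/2$ and $t\le\lambda$.

Condition on a training block satisfying (5). By (2), every policy's score has bias at most $b=K\zeta^{-1}r_{\mu,m}r_{e,m}$. Call $\pi\in\Pi_n$ *poor* if $V_P(\pi_n^\star)-V_P(\pi)>2b+r$. For a poor $\pi$, the function $W=\psi_\pi(\cdot\,;\widehat\eta)-\psi_{\pi_n^\star}(\cdot\,;\widehat\eta)$ satisfies

$$
|W|\le2B_\psi,\qquad PW\le-r.
$$

These force $r\le2B_\psi$, and so $|tW|\le2B_\psi t\le r/(4B_\psi)\le1$.

Apply the first inequality in (1), and keep only the term for $\pi_n^\star$ in the denominator of (3):

$$
p_D(\pi)\le p_D(\pi)^{t/\lambda}\le\exp\Big\{t\sum_{i\in D^{\mathrm{sc}}}W(Z_i)\Big\}.
$$

Average over the independent scoring records and apply the second inequality in (1):

$$
\mathbb P(\widehat\pi=\pi\mid D^{\mathrm{tr}})\le(Pe^{tW})^n\le(1-tr+4B_\psi^2t^2)^n\le e^{-ntr/2}=\frac{\alpha+\beta}{M_n}. \tag{7}
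$$

There are at most $M_n$ poor policies, and (5) fails with probability at most $\alpha_\eta$. So with probability at least $1-\alpha_\eta-\alpha-\beta$,

$$
V_P(\pi_P^\star)-V_P(\widehat\pi)\le\mathcal A_n+2b+r.
$$

This implies (6), because $2/\lambda=4\Delta_{\mathrm{cert}}/\varepsilon$ and $L$ is at most both $\log(2M_n/\alpha)$ and $\log(M_n/\beta)$. ∎

**Remark 1** (Constants; not needed for the theorem). The proof in [GS] yields the numerical constants $(2\sqrt2,2,2)$. The argument above recovers them if the quadratic bound is replaced by Hoeffding's lemma (Hoeffding, 1963). That lemma states that $Pe^{tW}\le\exp(tPW+t^2\ell^2/8)$ when $W$ lies in an interval of length $\ell$. Take

$$
\ell=4B_\psi,\qquad s=B_\psi\sqrt{2L/n},\qquad r=2s+\frac L{n\lambda},\qquad t=\frac L{n(r-s)}.
$$

Then $t\le\lambda$ and $2B_\psi^2t\le s$, so (7) becomes $(Pe^{tW})^n\le e^{-nt(r-s)}=e^{-L}$. The final step is unchanged.
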